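# How much do pairwise fidelities know about state discrimination?

Claude

*Autonomous unpublished manuscript*

**The problem** starts from a bound of Harrow and Winter [1]. Let $\rho=(\rho_1,\dots,\rho_N)$, $N\ge2$, be distinct states on a finite-dimensional Hilbert space, and let $0<\epsilon\le1/3$. Write $n_\epsilon(\rho)$ for the least $n$ such that some POVM $(M_i)$ has $\operatorname{Tr}(\rho_i^{\otimes n}M_i)\ge1-\epsilon$ for every $i$. Put
$$F_{ij}=\|\sqrt{\rho_i}\sqrt{\rho_j}\|_1^2,\qquad F=\max_{i\ne j}F_{ij},\qquad \Lambda=\frac{\log N}{\log(1/\epsilon)},$$
with logarithms to base 2. By [1], $\lceil2\log(N/\epsilon)/\log(1/F)\rceil$ copies suffice, while the closest pair alone requires $\Omega(\log(1/\epsilon)/\log(1/F))$. So $F$ fixes $n_\epsilon$ up to a factor $O(1+\Lambda)$, which is $O(\log N)$ at constant error. Within this window the answer depends on the geometry of the states. How much of that geometry is recorded in the *whole table* $(F_{ij})$?

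For mixed states the table may not help at all. We shall see two hidden subgroup problems with the same table, one needing two copies and the other about $\log N$. For pure states the table gives the moduli of the Gram matrix and omits its phases. We show that the effect of these phases is exponentially smaller than the window allows. This follows from a statement about arbitrary states, in which $\rho\otimes\bar\rho$ denotes the family $(\rho_i\otimes\bar\rho_i)$ and the bar is complex conjugation in a fixed basis.

**Theorem.** *There is an absolute constant $C$ such that, for every family of pure or mixed states and every $0<\epsilon\le1/3$,*
$$n_\epsilon(\rho\otimes\bar\rho)\le n_\epsilon(\rho)\le C\log(2+\Lambda)\,n_\epsilon(\rho\otimes\bar\rho).\tag{1}$$

For pure states, the vectors $\psi_i\otimes\bar\psi_i$ have Gram matrix $(F_{ij})$. The table therefore determines them up to an isometry, and so it determines $n_\epsilon(\psi\otimes\bar\psi)$. This gives our answer.

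**Corollary.** *If two families of $N$ pure states have the same pairwise fidelities, their values of $n_\epsilon$ differ by a factor of at most $C\log(2+\Lambda)=O(\log\log N)$.*

We also show that the ratio $n_\epsilon(\rho)/n_\epsilon(\rho\otimes\bar\rho)$ can approach $e$. We do not know whether it can be unbounded.

**Upper bound.** The first inequality in (1) holds because the conjugates can be discarded. For the second, we show that a block of ordinary copies essentially halves the remaining uncertainty about $i$, whatever quantum information is already held.

*Blocks.* Let $m=n_\epsilon(\rho\otimes\bar\rho)$ and $\delta=\epsilon^4\le1/81$. Repeat the measurement on $m$ conjugate pairs 320 times and take a majority vote. Since $4\epsilon(1-\epsilon)\le\epsilon^{1/10}$ for $\epsilon\le1/3$, the Chernoff bound gives error at most $(4\epsilon(1-\epsilon))^{160}\le\delta^4$. Thus the states $\beta_i=\rho_i^{\otimes320m}$, on a space $B$, admit a POVM on $B\otimes\bar B$ with
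$$\operatorname{Tr}\big((\beta_i\otimes\bar\beta_i)M_i\big)\ge1-\delta^4\qquad\text{for all }i.\tag{2}$$
Fix this POVM and purifications $b_i\in B\otimes R$ of the $\beta_i$.

*Three norms.* Consider lists $c=(c_1,\dots,c_N)$ of vectors in a space $K\otimes E$, where only $K$ may be measured. Write $[c_i]=\operatorname{Tr}_E|c_i\rangle\langle c_i|$ and $\langle y,c\rangle=\sum_i\langle y_i|c_i\rangle$. Define
$$\begin{aligned}
\|c\|^2&=\langle c,c\rangle,\\
g(c)^2&=\max_{\text{POVMs }(D_i)}\sum_i\operatorname{Tr}(D_i[c_i])=\min\{\operatorname{Tr}Y: Y\ge[c_i]\text{ for all }i\},\\
\nu(c)&=\max\{|\langle y,c\rangle|:g(y)\le1\}.
\end{aligned}$$
The equality in the second line is the usual duality for minimum-error discrimination [2]. As a maximum of seminorms satisfying $N^{-1/2}\|c\|\le g(c)\le\|c\|$, the function $g$ is a norm, and $\nu$ is its dual. For normalised lists, $2\log\nu$ is the conditional max-entropy of the label [3], although we shall only use the definition.

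Let $b\otimes c$ be the list $(b_i\otimes c_i)$, with $B\otimes K$ as its measurable part. We need three facts:
$$\nu(c)\le\sqrt N\,\|c\|,\qquad \Big\|\sum_i\sqrt{[c_i]}\Big\|_2\le\nu(c),\qquad \nu(b\otimes c)\le\nu(c).\tag{3}$$

The first follows from $\|y\|\le\sqrt N g(y)$.

For the second, take Schmidt decompositions $c_i=\sum_as_{ia}e_{ia}\otimes f_{ia}$. Given $Z\ge0$ with $\operatorname{Tr}Z^2=1$, put $y_i=\sum_aZe_{ia}\otimes f_{ia}$. Then $[y_i]\le Z^2$, so $g(y)\le1$, and $\langle y,c\rangle=\operatorname{Tr}(Z\sum_i\sqrt{[c_i]})$. Now maximise over $Z$.

For the third, let $y$ be a list in the same space as $b\otimes c$, and set
$$z_i=(\langle b_i|\otimes\mathbb 1_{KE})\,y_i.\tag{4}$$
Then $\langle y,b\otimes c\rangle=\langle z,c\rangle$. Also $[z_i]\le\operatorname{Tr}_B[y_i]$, whence $g(z)\le g(y)$.

*One more block.* The main step says that, apart from a small remainder, adding a block takes the square root of $\nu$.

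**Lemma.** *Assume (2). For every list $c$ there is a decomposition $b\otimes c=c'+c''$ with*
$$\nu(c')\le\frac{\sqrt{\|c\|\,\nu(c)}}{2\delta},\qquad\|c''\|\le2\delta\|c\|.$$

*Proof.* The sums $c'+c''$ obeying these bounds form a compact convex set. By the separation theorem, it contains $b\otimes c$ provided that, for all $y$,
$$|\langle y,b\otimes c\rangle|\le g(y)\frac{\sqrt{\|c\|\,\nu(c)}}{2\delta}+2\delta\|y\|\|c\|.\tag{5}$$
By homogeneity assume $\|y\|=\|c\|=1$. Abbreviate $g=g(y)$ and $\nu=\nu(c)$, and define $z$ by (4). Choose $Y$ on $B\otimes K$ with $Y\ge[y_i]$ for all $i$ and $\operatorname{Tr}Y=g^2$. Put
$$S=\operatorname{Tr}_BY,\qquad T_i=\operatorname{Tr}_K|c_i\rangle\langle c_i|,$$
so that $\operatorname{Tr}S=g^2$ and $\sum_i\operatorname{Tr}T_i=1$. On $K\otimes E$ define
$$W_i=\int_0^\infty e^{-sS}\otimes\nu T_i\,e^{-s\nu T_i}\,ds.\tag{6}$$
For eigenvalues $\sigma$ of $S$ and $t$ of $T_i$, the corresponding eigenvalue of $W_i$ is $\nu t/(\sigma+\nu t)$, or zero if $t=0$. In particular $0\le W_i\le\mathbb 1$. We claim that
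$$\sum_i\langle c_i|\mathbb 1-W_i|c_i\rangle\le\tfrac12g\sqrt\nu,\tag{7}$$
$$\sum_i\langle z_i|W_i|z_i\rangle\le\tfrac12g\sqrt\nu+\delta^2.\tag{8}$$

To prove (7), note that $c_i$ lies in $K\otimes\operatorname{supp}T_i$. On that subspace, the inequality $\sigma+\nu t\ge2\sqrt{\sigma\nu t}$ gives
$$\mathbb 1-W_i\le\frac1{2\sqrt\nu}\,S^{1/2}\otimes T_i^{-1/2}.$$
The Schmidt decomposition shows that $\langle c_i|S^{1/2}\otimes T_i^{-1/2}|c_i\rangle=\operatorname{Tr}(\sqrt S\sqrt{[c_i]})$. By Cauchy–Schwarz and (3), these terms sum to at most $g\nu$. This proves (7).

To prove (8), introduce the operators
$$V_i=\operatorname{Tr}_{KE}\big((\mathbb 1_{BR}\otimes W_i)|y_i\rangle\langle y_i|\big)$$
on $B\otimes R$. They are positive, so $\|V_i\|_2\le\operatorname{Tr}V_i\le\|y_i\|^2$. Regard operators as vectors through the isometry $|u\rangle\langle v|\mapsto u\otimes\bar v$. Then
$$\langle z_i|W_i|z_i\rangle=\langle b_i|V_i|b_i\rangle=\langle b_i\otimes\bar b_i|V_i\rangle.$$
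This is where the conjugate appears. The POVM element $M_i$ acts on the $B\bar B$ factors of these vectors, and (2) gives $\|(\mathbb 1-M_i)(b_i\otimes\bar b_i)\|\le\delta^2$. Hence
$$\sum_i\langle z_i|W_i|z_i\rangle\le\delta^2+\sum_i\big\|M_i|V_i\rangle\big\|.\tag{9}$$

To estimate the last sum, first replace $W_i$ by a product $P\otimes Q_i$ of positive operators, with $P$ independent of $i$. The resulting vector is
$$|V_i(P,Q_i)\rangle=\big(\langle P|_{K\bar K}\otimes\langle Q_i|_{E\bar E}\big)(y_i\otimes\bar y_i).$$
We have $M_i^2\le M_i$, $|Q_i\rangle\langle Q_i|\le\|Q_i\|_2^2\,\mathbb 1$ and $[y_i]\otimes\overline{[y_i]}\le Y\otimes\bar Y$. Therefore
$$\big\|M_i|V_i(P,Q_i)\rangle\big\|^2\le\|Q_i\|_2^2\,\operatorname{Tr}\big((M_i\otimes|P\rangle\langle P|)(Y\otimes\bar Y)\big).$$
As $\sum_iM_i=\mathbb 1$, the traces on the right sum to $\langle P|S\otimes\bar S|P\rangle=\operatorname{Tr}(PSPS)$. Cauchy–Schwarz now gives
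$$\sum_i\big\|M_i|V_i(P,Q_i)\rangle\big\|\le\big(\operatorname{Tr}PSPS\big)^{1/2}\Big(\sum_i\|Q_i\|_2^2\Big)^{1/2}.$$
Apply this to the integrand of (6). The triangle inequality and Cauchy–Schwarz in $s$ yield
$$\sum_i\big\|M_i|V_i\rangle\big\|\le\Big(\int_0^\infty\operatorname{Tr}S^2e^{-2sS}\,ds\Big)^{1/2}\Big(\int_0^\infty\sum_i\operatorname{Tr}\nu^2T_i^2e^{-2s\nu T_i}\,ds\Big)^{1/2}.$$
The two integrals equal $g^2/2$ and $\nu/2$. Together with (9), this proves (8).

Finally, split $c_i=W_ic_i+(\mathbb 1-W_i)c_i$. Since $\|z\|\le1$ and $0\le W_i\le\mathbb 1$, eqs. (7) and (8) imply
$$\begin{aligned}
|\langle z,c\rangle|&\le\big(\tfrac12g\sqrt\nu+\delta^2\big)^{1/2}+\big(\tfrac12g\sqrt\nu\big)^{1/2}\\
&\le\delta+(2g\sqrt\nu)^{1/2}\le2\delta+\frac{g\sqrt\nu}{2\delta}.
\end{aligned}$$
This is (5). $\square$

*Iteration.* If we discarded the remainder at every step, the errors would accumulate. We instead apply the lemma to the remainders as well. Fix a probability distribution $(p_i)$ and let $a^{(k)}$ be the list $(\sqrt{p_i}\,b_i^{\otimes k})$. Then $g(a^{(k)})^2$ is the optimal average success probability from $k$ blocks. The numbers
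$$t_j=\delta^{-2}N^{2^{-j-1}}$$
decrease and satisfy $t_{j+1}=\sqrt{t_j}/\delta$. We claim that there are lists $c^{k,j}$ with
$$a^{(k)}=\sum_{j=0}^kc^{k,j},\qquad\|c^{k,j}\|\le4^k\delta^{k-j},\qquad\nu(c^{k,j})\le4^kt_j.\tag{10}$$

For $k=0$ this follows from (3). Given (10), use the lemma to write $b\otimes c^{k,j}=c'+c''$. The lemma, the triangle inequality and (3) give
$$\begin{aligned}
\|c'\|&\le2\cdot4^k\delta^{k-j},&\nu(c')&\le\tfrac12\,4^kt_{j+1},\\
\|c''\|&\le2\cdot4^k\delta^{k+1-j},&\nu(c'')&\le\tfrac32\,4^kt_j.
\end{aligned}$$
Assign $c'$ to $c^{k+1,j+1}$ and $c''$ to $c^{k+1,j}$. Each new list receives at most one term of each kind, so (10) holds for $k+1$.

Now take $J=\lceil\log(2+\Lambda)\rceil$, for which $t_J\le\delta^{-3}$. Write $a^{(2J)}=u+w$, where $u$ collects the terms of (10) with $j\ge J$. Since $\delta\le1/81$,
$$\|w\|\le\frac{16^J\delta^{J+1}}{1-\delta}\le2\delta,\qquad\nu(u)\le(J+1)16^J\delta^{-3}\le\delta^{-J-3}.\tag{11}$$

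*Decoding.* For $i\ne j$, apply monotonicity of the fidelity to the test $(M_i,\mathbb 1-M_i)$ on $\beta_i\otimes\bar\beta_i$ and $\beta_j\otimes\bar\beta_j$. By (2), it gives $\|\sqrt{\beta_i}\sqrt{\beta_j}\|_1^2\le2\delta^2$. In particular $\operatorname{Tr}\sqrt{\beta_i}\sqrt{\beta_j}\le\sqrt\delta$.

Add $\ell=4J+14$ further blocks, and put $v=b^{\otimes\ell}\otimes u$ and $A_i=[v_i]=\beta_i^{\otimes\ell}\otimes[u_i]$. All the terms $\operatorname{Tr}\sqrt{[u_i]}\sqrt{[u_j]}$ are nonnegative, so (3) and (11) give
$$\Big\|\sum_i\sqrt{A_i}\Big\|_2^2\le\|u\|^2+\delta^{\ell/2}\nu(u)^2\le\|u\|^2+\delta.$$
Choose $Y\ge A_i$ with $\operatorname{Tr}Y=g(v)^2$. The square root is operator monotone, so
$$\|u\|^2=\sum_i\operatorname{Tr}A_i\le\operatorname{Tr}\Big(\sqrt Y\sum_i\sqrt{A_i}\Big)\le g(v)\sqrt{\|u\|^2+\delta}.$$
As $\|u\|\ge1-2\delta$, we get $g(v)\ge\|u\|-\delta/(2\|u\|)\ge1-3\delta$. Consequently
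$$g(a^{(6J+14)})\ge g(v)-\|w\|\ge1-5\delta.$$

For every prior, then, $6J+14$ blocks give average success probability at least $1-10\delta\ge1-\epsilon$. The success probability is bilinear in the prior and the POVM, which range over compact convex sets. As in [1], the minimax theorem supplies one POVM achieving this for every $i$. Thus $n_\epsilon(\rho)\le320(6J+14)m$, which proves the theorem. $\square$

**Lower bound.** Four examples limit how far these results can be improved. We take $\epsilon=1/3$ and omit it from the notation. We use the bound of Hayashi, Kawachi and Kobayashi [4]: if $N$ equiprobable states in dimension $d$ have all eigenvalues at most $\lambda$, then $n$ copies identify them with probability at most $(\lambda d)^n/N$.

*The corollary fails for mixed states.* In the Fourier basis of $\mathbb Z_2^r$, $r\ge2$, the coset state of a subgroup $H$ is the uniform distribution on $H^\perp$. Index two families by the $N=2^r-1$ nonzero vectors $s$: the subgroups $\{0,s\}$ of Simon's problem, and the hyperplanes $s^\perp$. In both families $F_{ij}=1/4$ for all $i\ne j$. The first has $\lambda d=2$ and needs at least $\log(2N/3)$ copies. In the second, each copy reveals $s$ with probability $1/2$, so two copies suffice.

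*The factor in (1) cannot be less than $e$.* Let $\tau_k$ be the average of $(|\phi\rangle\langle\phi|\otimes|\bar\phi\rangle\langle\bar\phi|)^{\otimes k}$ over uniformly random qubit states $\phi$. Up to a fixed unitary, this is the rotational average of two antiparallel spins $k/2$. By the Clebsch–Gordan formula, its eigenvalue on total spin $l=0,\dots,k$ is
$$\mu_l=\frac{(k!)^2}{(k-l)!\,(k+l+1)!}=\frac1{k+1}\prod_{t=1}^l\frac{k+1-t}{k+1+t}\le\frac{e^{-l(l+1)/(k+1)}}{k+1}.$$
The mean of $l(l+1)$ is the expected squared total spin, namely $2\cdot\frac k2(\frac k2+1)-2(\frac k2)^2=k$. Hence the entropy of $\tau_k$ in nats is at least
$$h_k=\ln(k+1)+\frac k{k+1}.$$

By Carathéodory's theorem, finitely many $\phi$ give the same average. The pure-state coding theorem [5] says that every rate below the entropy of the average signal state is achieved by product codewords, with maximal error tending to zero. So for $0<h<h_k$ and large $r$, there are $N=\lceil e^{hr}\rceil$ product states $\psi_i$ of $r$ qubits with $n(\psi\otimes\bar\psi)\le k$.

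On the other hand, the vectors $\psi_i^{\otimes n}$ lie in a product of symmetric subspaces, of dimension $(n+1)^r$. Thus $(n(\psi)+1)^r\ge2N/3$. Letting $r\to\infty$, then $h\to h_k$, then $k\to\infty$, we obtain
$$\sup_\psi\frac{n(\psi)}{n(\psi\otimes\bar\psi)}\ge e.$$
Since $\psi\otimes\psi$ and $\psi\otimes\bar\psi$ have the same table, the factor in the corollary cannot be less than $e/2$.

*At small success probability the gap can be polynomial.* Take the preceding code with $k=1$ and $e^h=3.25<2\sqrt e$. For large $r$, put $q=(12\cdot3^r/N)^{1/2}=N^{-\Omega(1)}$ and
$$\chi_i=\sqrt{1-q}\,|\varnothing\rangle+\sqrt q\,\psi_i,$$
where $|\varnothing\rangle$ is a new orthogonal direction. One copy of $\chi_i\otimes\bar\chi_i$ identifies every $i$ with probability at least $2q^2/3$.

In $\chi_i^{\otimes n}$, the part containing at most two factors $\psi_i$ lies in a fixed subspace of dimension at most $1+2^r+3^r\le2\cdot3^r$. The rest has squared norm at most $(nq)^3/6$. By the triangle inequality for $g$, the success probability under the uniform prior is at most
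$$\frac{4\cdot3^r}N+\frac{(nq)^3}3=\frac{q^2+(nq)^3}3.$$
To match a single copy of $\chi\otimes\bar\chi$, the family $\chi\otimes\chi$ therefore needs at least $q^{-1/3}/2=N^{\Omega(1)}$ copies, although its table is the same.

*A rough table is not enough.* Consider $\psi_i=(|\varnothing\rangle+u_i)/\sqrt2$ with unit vectors $u_i\perp|\varnothing\rangle$. For orthonormal $u_i$, all off-diagonal fidelities are $1/4$ and two copies suffice. Random sign vectors in dimension $O(\log^3N)$ instead give $|\langle u_i|u_j\rangle|\le1/\log N$ for all $i\neq j$, by Hoeffding's inequality. Each fidelity changes by only $O(1/\log N)$, but the dimension bound now requires $\Omega(\log N/\log\log N)$ copies.

**Applications and discussion.** For pure states, $n_\epsilon(\psi\otimes\bar\psi)$ can be found by semidefinite programming from the Gram matrices $(F_{ij}^{\,n})$. The theorem thus turns the table into an estimate of $n_\epsilon(\psi)$ that is accurate to $O(\log\log N)$ on every instance. For example, multimode coherent states have $F_{ij}=e^{-\|\alpha_i-\alpha_j\|^2}$. Up to this factor, the cost of discriminating a constellation depends only on its Euclidean distances, and not on the complex structure of phase space.

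The earlier pairwise bounds known to us leave a factor of order $\log N$, even for pure states. This applies to the sample complexity bounds of [1, 6, 7], and also to the recent reductions to binary tests by Cheng and Liu [8] and Lee and Lami [9]. For the constant table $1/4$, the sum of the binary errors becomes small only after $\Omega(\log N)$ copies. Montanaro [6] gives a further bound in terms of the norm of the Gram matrix, and points out that states with equal inner products are much easier than it predicts. Zhou and Leditzky [10] take a different route to sample complexity, through mixing times and contraction coefficients.

It is well known that pairwise overlaps do not determine distinguishability exactly: see Jozsa and Schlienz [11], and Marvian and Spekkens [12, Appendix C]. Our second example is a coded version of the antiparallel-spin effect of Gisin and Popescu [13]. Conjugates are also known to give exponential savings when quantum memory is restricted [14], and they make it easy to test whether a state is real, which is otherwise hard [15]. Eq. (1) limits such advantages when the task is full identification and collective measurements are allowed.

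The plan of the proof comes from additive combinatorics. Ruzsa [16] iterates his triangle inequality to obtain $|kA|\ge|A-A|^{1-2^{-k}}$. Our lemma plays the part of that inequality, with tensor products for sums and conjugation for negation, and it needs no group action. The quantum Ruzsa inequality of [17] concerns a different operation, a convolution of states.

A related passage from $\Phi^*\Phi$ to a channel $\Phi$ occurs in the entropy contraction theorem of Gao, Junge, LaRacuente and Li [18]. When $\Phi$ is entrywise multiplication by a Gram matrix, their hypothesis asks that $(F_{ij}^{\,n})$ be close to the identity in operator norm. For the constant table this again takes $\Omega(\log N)$ copies, whereas (2) asks only for distinguishability.

The worst ratio in (1) lies between $e$ and $O(\log\log N)$. We have not been able to decide whether it is bounded, even for the orbit of a pure state under a finite abelian group.
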